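# Sharp logarithmic rates of asymptotic regularity for generalized split feasibility problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S$ be a bounded linear operator from a Hilbert space into a smooth, strictly convex and reflexive Banach space $E$, let $T$ be firmly nonexpansive-like on $E$, and let $J_\lambda$ be a resolvent. For a consistent split problem and $0<r\|S\|^2<2$, the mapping $J_\lambda(I-rS^*J(I-T)S)$ is known to be quasi-nonexpansive. This property alone gives no rate for the last iterate. We prove that its Picard iterates, and its Halpern iterates with nonincreasing weights $\alpha_n\leqslant1/(n+2)$, have residual $O((\log N)^{-\kappa})$, where $\kappa=\frac12\log_2\frac{2}{r\|S\|^2}$. The bound is uniform in $E$, and it is the exact worst-case order for a renorming of $\ell_2$. For Picard iterates and $E=L_p$ of dimension at least two, the worst-case fixed point residual is $O(N^{-1/2})$ if $p\geqslant2$ and $r\|S\|^2\leqslant2/(p-1)$. For all other $p\in(1,\infty)$ and admissible $r$, it lies between two negative powers of $\log N$.

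**Keywords:** Banach space, generalized split feasibility problem, firmly nonexpansive-like mapping, Halpern iteration, asymptotic regularity.

**2020 MSC:** 47H09, 47J25, 47H05.

## 1. Introduction

Let $H$ be a real Hilbert space and $E$ a smooth, strictly convex and reflexive real Banach space with duality mapping $J$. We write $F(T)$ for the fixed point set of a mapping $T$.

**Definition 1.1** ([1]). A mapping $T:E\to E$ is *firmly nonexpansive-like* if
$$\langle Tx-Ty,\,J(x-Tx)-J(y-Ty)\rangle\geqslant0,\quad\forall x,y\in E.$$

Metric projections and metric resolvents have this property. Given such a $T$, a bounded linear operator $S:H\to E$ and a maximal monotone operator $A$ on $H$, the generalized split feasibility problem asks for a point of
$$\Gamma=A^{-1}0\cap S^{-1}F(T).$$
Following Takahashi and Yao [15], Song [13] solved this problem by means of the mapping
$$W=J_\lambda\bigl(I-rS^*J(I-T)S\bigr),\qquad J_\lambda=(I+\lambda A)^{-1}.\tag{1.1}$$
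For $\Gamma\neq\emptyset$ and $0<r\|S\|^2\leqslant2$, it is shown in [13] that $F(W)=\Gamma$ and that $W$ is quasi-nonexpansive. Strong convergence is then proved for a Halpern type method that also involves a family of demimetric mappings. With constant parameters, and without that family, the method takes the form
$$x_{n+1}=\alpha_nx_0+(1-\alpha_n)Wx_n,\quad n\geqslant0.\tag{1.2}$$
We allow $\alpha_n=0$, which gives the Picard iteration.

The step size condition $r\|S\|^2<2$ of the convergence theorem in [13] is the same as in Hilbert spaces, and no modulus of $E$ appears in it. This suggests the following question.

**Question 1.2.** Does $\|x_N-Wx_N\|$ tend to zero at a rate that is also independent of $E$ and of the operators? If so, what is the rate?

If $E$ is a Hilbert space, then $W$ is averaged. The rate is then $O(N^{-1/2})$ for $\alpha_n=0$ and $O(N^{-1})$ for $\alpha_n=1/(n+2)$; see [4, 7]. These results depend on nonexpansiveness, and demimetric mappings admit no such bound.

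**Example 1.3.** Fix $N$. On $\mathbb R$, let $Ux=0$ for $x\leqslant\frac12$ and
$$Ux=x-\max\{\tfrac1{2N},\,\tfrac12-N(x-\tfrac12)\}\quad\text{for }x>\tfrac12.$$
Then $U$ is continuous, $F(U)=\{0\}$ and $x(x-Ux)\geqslant(x-Ux)^2$. The Picard iterates of $x_0=1$ satisfy $|x_N-Ux_N|=\frac12$.

Accordingly, inequalities that compare a point only with a solution give bounds for the best or a random iterate; compare Theorems 2.1 and 2.2 of Gorbunov, Loizou and Gidel [5]. Rates are also known under regularity assumptions on the problem [3, 6]. The closest last-iterate result that we know without nonexpansiveness or regularity is due to Zamani and Glineur [17]. They found the exact order $N^{-1/4}$ for Polyak's subgradient method. Their setting has a convex objective function, which (1.1) in general does not.

We answer Question 1.2 as follows. Put
$$\eta=\frac{r\|S\|^2}{2}\in(0,1),\qquad\kappa=\frac12\log_2\frac1\eta.$$
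For $0\leqslant\alpha_n\leqslant1/(n+2)$, the residual is $O((\log N)^{-\kappa})$ in every $E$ (Theorem 3.3). If the weights are also nonincreasing, this order is attained in a space isomorphic to $\ell_2$, even with $A=0$ (Theorem 3.5). Thus the step $r=\|S\|^{-2}$ has exact worst-case rate $1/\sqrt{\log N}$, and the classical Halpern anchor does not improve it.

For Picard iterates, logarithmic decay also occurs in the standard spaces. We find the exact step size at which it begins in $L_p$ (Theorem 5.1). This covers the space $\ell_3^3$ used in [13, Example 6.2].

## 2. Preliminaries

The space $E$ is always smooth, strictly convex and reflexive, and $0<\eta<1$. An *$\eta$-system over $E$* is a collection $(H,A,S,T,\lambda,r)$ as above with $\lambda>0$, $r\|S\|^2=2\eta$ and $\Gamma\neq\emptyset$. Its mapping $W$ is given by (1.1).

If $B\subset E\times E^*$ is maximal monotone, then for every $y\in E$ there is a unique $Ty\in E$ with $J(y-Ty)\in B(Ty)$. This metric resolvent $T$ is firmly nonexpansive-like; see [1, 9].

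**Lemma 2.1.** *Let $y_i,u_i\in E$ satisfy*
$$\langle y_i-y_j,Ju_i-Ju_j\rangle\geqslant\langle u_i-u_j,Ju_i-Ju_j\rangle\quad\text{for all }i,j.$$
*Then some firmly nonexpansive-like $T:E\to E$ satisfies $y_i-Ty_i=u_i$ for all $i$.*

*Proof.* The set $\{(y_i-u_i,Ju_i)\}$ is monotone. Take the metric resolvent of a maximal monotone extension. $\square$

Constructing worst cases by interpolating finite data in this way is a standard device of performance estimation [11].

**Lemma 2.2** (Rudin–Shapiro [10]). *There are signs $\varsigma_l=\pm1$ such that $\bigl|\sum_{l=0}^{n-1}\varsigma_le^{il\theta}\bigr|\leqslant5\sqrt n$ for all $n\geqslant1$ and $\theta\in\mathbb R$.*

Let $\Lambda(E)\in[1,\infty]$ be the least $\Lambda$ such that
$$\|y+h\|^2\leqslant\|y\|^2+2\langle h,Jy\rangle+\Lambda\|h\|^2,\quad\forall y,h\in E.\tag{2.1}$$
For $p\geqslant2$ one has $\Lambda(L_p)\leqslant p-1$; see [16]. The next lemma is a form of the Baillon–Haddad theorem [2].

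**Lemma 2.3.** *If (2.1) holds, then $\|Jy-Jy'\|^2\leqslant\Lambda\langle y-y',Jy-Jy'\rangle$ for all $y,y'\in E$.*

*Proof.* Combine (2.1) with $\|y+h\|^2\geqslant\|y'\|^2+2\langle y+h-y',Jy'\rangle$ and optimize over $h$. This gives
$$\Lambda^{-1}\|Jy-Jy'\|^2\leqslant\|y\|^2-\|y'\|^2-2\langle y-y',Jy'\rangle.$$
Interchange $y$ and $y'$ and add. $\square$

## 3. Main results

We first record an inequality for $W$ that holds between arbitrary points. Given an $\eta$-system, put $G=rS^*J(I-T)S$ and
$$\omega(x)=\bigl(\sqrt{2r}\,\|Sx-TSx\|,\ (I-J_\lambda)(x-Gx)\bigr)\in\mathbb R\oplus H.$$

**Lemma 3.1.** *For all $x,y\in H$ and $z\in\Gamma$,*
$$\|Wx-Wy\|^2+\|\omega(x)-\omega(y)\|^2\leqslant\|x-y\|^2+\|Gx-Gy\|^2,\tag{3.1}$$
$$\|Gx\|^2\leqslant\eta\|\omega(x)\|^2,\qquad\|x-Wx\|\leqslant\sqrt2\,\|\omega(x)\|,\tag{3.2}$$
$$\|Wx-z\|^2\leqslant\|x-z\|^2-(1-\eta)\|\omega(x)\|^2.\tag{3.3}$$

*Proof.* Let $u=Sx-TSx$ and $v=Sy-TSy$. By Definition 1.1,
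$$\langle x-y,Gx-Gy\rangle\geqslant r\langle u-v,Ju-Jv\rangle\geqslant r(\|u\|-\|v\|)^2.\tag{3.4}$$
Firm nonexpansiveness of $J_\lambda$, applied at $x-Gx$ and $y-Gy$, now gives (3.1).

Next, $\|Gx\|^2\leqslant r^2\|S\|^2\|u\|^2=\eta\cdot2r\|u\|^2$ and $x-Wx=Gx+(I-J_\lambda)(x-Gx)$. These give (3.2). Since $Gz=0$, $\omega(z)=0$ and $Wz=z$, (3.3) follows. $\square$

Let $\{x_n\}$ be generated by (1.2) with $0\leqslant\alpha_n\leqslant1/(n+2)$. Fix $z\in\Gamma$ and put $R=\|x_0-z\|$. By (3.3) and induction, all $x_n$ and $Wx_n$ lie within distance $R$ of $z$. Fix $N\geqslant4$ and write
$$\omega_k=\omega(x_k),\qquad\Omega(L)=\Bigl(\sum_{|k-N|<L}\|\omega_k\|^2\Bigr)^{1/2}.$$
The next lemma says that a window of length $L$ carries at most about the fraction $\eta$ of the squared residuals in a window of length about $L^2$.

**Lemma 3.2.** *Let $L\geqslant1$ and $M\geqslant2$ be integers with $L':=M^6L^2\leqslant\sqrt N$. Then*
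$$\Omega(L)\leqslant\Bigl(\sqrt\eta+\frac4M\Bigr)\Omega(L')+7RN^{-1/4}.$$

*Proof.* Put $K=M^2L$, so that $L'=M^2K^2$, and let $\Omega'=\Omega(L')$ and $I_n=\{n,\dots,n+K-1\}$. For a sequence $\xi$ in a Hilbert space, let $\bar\xi_n$ be its mean over $I_n$, and let
$$V_n(\xi)=\frac1K\sum_{k\in I_n}\|\xi_k-\bar\xi_n\|^2=\frac1{2K^2}\sum_{k,l\in I_n}\|\xi_k-\xi_l\|^2.$$
Then $V_n^{1/2}$ is a seminorm, and $V_n(\xi)\leqslant K^{-1}\sum_{k\in I_n}\|\xi_k-\zeta\|^2$ for every $\zeta$.

Suppose that $I_n\subset(N-L',N+L')$. For $k\in I_n$ we have $\|x_{k+1}-Wx_k\|\leqslant2R\alpha_k\leqslant4R/N$. Both $V_{n+1}(x)$ and $V_n(Wx)$ are at most $R^2$, so they differ by at most $8R^2/N$. Averaging (3.1) over pairs of indices in $I_n$ and using (3.2), we get
$$V_n(\omega)\leqslant V_n(x)-V_{n+1}(x)+\frac\eta K\sum_{k\in I_n}\|\omega_k\|^2+\frac{8R^2}N.\tag{3.5}$$

The integers in $(N-L',N]$ form $M^2K$ consecutive blocks of length $K$. On one of them, say $I_p$, the sum of $\|\omega_k\|^2$ is at most $\Omega'^2/(M^2K)$. By (3.2) and the Cauchy–Schwarz inequality,
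$$V_p(x)^{1/2}\leqslant\sum_{k\in I_p}\|x_{k+1}-x_k\|\leqslant\frac{\sqrt2}M\Omega'+4RN^{-1/2}.$$
Sum (3.5) over $p\leqslant n\leqslant N-L+1$. There are at most $\sqrt N$ terms, and each $k$ lies in at most $K$ of the sets $I_n$. Hence
$$\Bigl(\sum_{n=p}^{N-L+1}V_n(\omega)\Bigr)^{1/2}\leqslant\Bigl(\sqrt\eta+\frac{\sqrt2}M\Bigr)\Omega'+7RN^{-1/4}.\tag{3.6}$$

Since $p\leqslant N-K+1$, this sum includes all $n$ with $N+L-K\leqslant n\leqslant N-L+1$. There are at least $K(1-1/M)^2$ such $n$. For each of them, $I_n$ contains every $k$ with $|k-N|<L$, and $\|\bar\omega_n\|\leqslant\Omega'/\sqrt K$. Therefore
$$(KV_n(\omega))^{1/2}\geqslant\Omega(L)-\sqrt{2L}\,\|\bar\omega_n\|\geqslant\Omega(L)-\frac{\sqrt2}M\Omega'.$$
As $\Omega(L)\leqslant\Omega'$, the left side of (3.6) is at least $\Omega(L)-(1+\sqrt2)\Omega'/M$. The lemma follows from $1+2\sqrt2<4$. $\square$

Passing to the last iterate through nested windows is familiar from subgradient methods [12]. Here the window length is roughly squared at each stage, which leaves about $\log_2\log N$ stages.

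**Theorem 3.3.** *Consider an $\eta$-system over $E$, and let $\{x_n\}$ be generated by (1.2) with $0\leqslant\alpha_n\leqslant1/(n+2)$. Then*
$$\|x_N-Wx_N\|+\frac{\|Sx_N-TSx_N\|}{\|S\|}\leqslant\frac{C_\eta\,d(x_0,\Gamma)}{(\log N)^{\kappa}},\quad\forall N\geqslant2,$$
*where $\kappa=\frac12\log_2(1/\eta)$ and $C_\eta$ depends only on $\eta$.*

*Proof.* By (3.2) and $\sqrt{2r}=2\sqrt\eta/\|S\|$, it suffices to bound $\|\omega_N\|$. By (3.3), $\|\omega_N\|\leqslant R/\sqrt{1-\eta}$, so we may assume $N\geqslant2^{24}$.

Let $L_0=1$ and $L_{j+1}=2^{6(j+1)}L_j^2$, so that $\log_2L_j=12\cdot2^j-6j-12$. Let $m$ be the largest integer with $24\cdot2^m\leqslant\log_2N$. Then $L_m\leqslant\sqrt N$, and Lemma 3.2 gives
$$\Omega(L_j)\leqslant(\sqrt\eta+2^{1-j})\,\Omega(L_{j+1})+7RN^{-1/4},\quad0\leqslant j<m.$$
From (1.2) and (3.3),
$$(1-\eta)\|\omega_k\|^2\leqslant\|x_k-z\|^2-\|x_{k+1}-z\|^2+\alpha_kR^2.$$
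Summing over $|k-N|<L_m$ gives $\Omega(L_m)^2\leqslant3R^2/(1-\eta)$. Also, $\prod_{j<i}(\sqrt\eta+2^{1-j})\leqslant e^{4/\sqrt\eta}\eta^{i/2}$ for every $i$. Consequently,
$$\|\omega_N\|=\Omega(L_0)\leqslant e^{4/\sqrt\eta}R\left(\frac{\sqrt3\,\eta^{m/2}}{\sqrt{1-\eta}}+\frac{7N^{-1/4}}{1-\sqrt\eta}\right).$$
Finally, $\eta^{m/2}=2^{-m\kappa}\leqslant(48/\log_2N)^\kappa$. Take the infimum over $z\in\Gamma$. $\square$

To prove sharpness we use a chain of ever shorter pulses. Each pulse, while it is being released, stores the next one with nearly the fraction $\eta$ of its own squared norm.

Let $N\geqslant2^{23}$ and $\ell=\lfloor\log_2N\rfloor-1$. Let $m\geqslant1$ now be the largest integer with $2^m+3m+17\leqslant\ell$, and let $\theta=2^{-m}(\ell-3m-17)\in[1,4]$. For $0\leqslant j\leqslant m$, put
$$\epsilon_j=2^{-j-3},\qquad L_j=2^{\lceil2^j\theta\rceil+3j+17}.$$
Then
$$\frac N4<L_m\leqslant\frac N2,\qquad L_j\leqslant\epsilon_{j+1}L_{j+1},\qquad32L_{j+1}\leqslant\epsilon_j^3L_j^2\quad(j<m).\tag{3.7}$$
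Let $k_j=N-(1-\epsilon_j)L_j$. Define unit vectors $\phi_j\in\ell_2(\mathbb Z)$ by
$$\phi_j(k)=\sqrt{2/L_j}\,\sin\frac{\pi(k-k_j)}{L_j}\quad\text{for }k_j\leqslant k\leqslant k_j+L_j,$$
and $\phi_j(k)=0$ otherwise. For $0\leqslant j<m$, set
$$P_k^j=\phi_{j+1}\mathbf 1_{(-\infty,k)}\in\ell_2(\mathbb Z),\qquad Q_k^j=(\phi_j(k+i))_{i\geqslant0}\in\ell_2,$$
$$y_k^j=P_k^j\otimes Q_k^j,\qquad d_k^j=y_k^j-y_{k+1}^j,\qquad s_k^j=\|P_k^j\|\,\phi_j(k).$$

**Lemma 3.4.** *For $0\leqslant j<m$, $0\leqslant k,l\leqslant N$ and $\beta,\beta'\geqslant0$, the following hold:*

(1) $\|d_k^j\|^2\leqslant(1+\epsilon_j)\phi_{j+1}(k)^2$;

(2) $(s_k^j)^2\geqslant(1-2\epsilon_j)\phi_j(k)^2$;

(3) $2\langle\beta d_k^j-\beta'd_l^j,\ \beta y_k^j-\beta'y_l^j\rangle\geqslant(\beta s_k^j-\beta's_l^j)^2$;

(4) *$\|d_N^0\|$ is bounded below by a positive absolute constant.*

*Proof.* We omit the superscript $j$. Let $e_k$ be the unit vectors of $\ell_2(\mathbb Z)$. We have the orthogonal decomposition
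$$d_k=P_k\otimes(Q_k-Q_{k+1})-n_k,\qquad n_k=\phi_{j+1}(k)\,e_k\otimes Q_{k+1}.\tag{3.8}$$

(1) Up to the midpoint of its support, $\phi_{j+1}$ is nondecreasing, so $\|P_k\|^2\leqslant L_{j+1}\phi_{j+1}(k)^2$ there. Between the midpoint and $N$ we have $\phi_{j+1}(k)^2\geqslant2\epsilon_j^2/L_{j+1}$ and $\|P_k\|\leqslant1$. In both cases,
$$\|P_k\|^2\leqslant\epsilon_j^{-2}L_{j+1}\phi_{j+1}(k)^2.$$
Moreover, $\|Q_k-Q_{k+1}\|^2\leqslant2\pi^2/L_j^2\leqslant32/L_j^2$. Now use (3.7) and (3.8).

(2) If $\phi_j(k)\neq0$, then $k>N-\epsilon_{j+1}L_{j+1}$. Hence $\phi_{j+1}$ has at most $2\epsilon_{j+1}L_{j+1}$ nonzero entries of index at least $k$. The square of each is at most $2/L_{j+1}$, so $\|P_k\|^2\geqslant1-2\epsilon_j$.

(3) Let $\Sigma$ be the backward shift in the second factor. Let $y=\beta y_k-\beta'y_l$, and let $y(0)=\beta\phi_j(k)P_k-\beta'\phi_j(l)P_l$ be the entry that $\Sigma$ deletes. Then
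$$2\langle y-\Sigma y,y\rangle\geqslant\|y\|^2-\|\Sigma y\|^2=\|y(0)\|^2\geqslant(\beta s_k-\beta's_l)^2.$$
By (3.8), $d_k=(I-\Sigma)y_k-n_k$. Since $n_k\perp y_k$, and all $n_k$ and $y_k$ have nonnegative entries,
$$-\langle\beta n_k-\beta'n_l,y\rangle=\beta\beta'(\langle n_k,y_l\rangle+\langle n_l,y_k\rangle)\geqslant0.$$
These two estimates prove (3).

(4) By (3.8), $\|d_N^0\|\geqslant\phi_1(N)\phi_0(N+1)>0$. This product depends only on $L_0$ and $L_1$, which take finitely many values. $\square$

For integers $q\geqslant2$, let $E_q=\mathbb R\oplus_{q/(q-1)}\ell_2$, and let $E_0$ be the $\ell_2$-sum of these spaces. Then $E_0$ is smooth, strictly convex and isomorphic to $\ell_2$. Its duality mapping acts on each summand separately.

**Theorem 3.5.** *Let $0<\eta<1$, and let $\{\alpha_n\}$ be nonincreasing with $0\leqslant\alpha_n\leqslant1/(n+2)$. For every $N\geqslant2^{23}$ there are an $\eta$-system over $E_0$, with $A=0$ and $S$ an isometry, and a point $x_0$ with $d(x_0,\Gamma)\leqslant1$, such that the sequence (1.2) satisfies*
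$$\min\{\|x_N-Wx_N\|,\ \|Sx_N-TSx_N\|\}\geqslant\frac{c_\eta}{(\log N)^\kappa}.$$
*Here $c_\eta>0$ depends only on $\eta$.*

*Proof.* **Step 1. The orbit.** Let $h=\eta/(2N)$, $t_0=1$ and $t_{k+1}=\alpha_k+(1-\alpha_k)(1-h)t_k$. Then
$$\tfrac12<(1-h)^k\leqslant t_k\leqslant1\quad\text{for }k\leqslant N.$$
Since $t_1<t_0$ and $1-t_{k+1}=(1-\alpha_k)(1-(1-h)t_k)$, induction shows that $\{t_k\}$ is strictly decreasing. Put
$$\beta_k=\prod_{i=k}^{N-1}(1-\alpha_i)^{-1}\leqslant\frac{N+1}{k+1}.$$
Define positive numbers $a_j$ by
$$a_{m-1}=\frac\eta{32},\qquad(1+\epsilon_{j-1})a_{j-1}^2=\eta(1-2\epsilon_j)a_j^2\quad(1\leqslant j<m).$$
In $H=\mathbb R\oplus(\ell_2(\mathbb Z)\otimes\ell_2)^m$, define for $0\leqslant k\leqslant N$
$$x_k=\bigl(t_k,(\beta_ka_jy_k^j)_{j<m}\bigr),\qquad v_k=\bigl(ht_k,(\beta_ka_jd_k^j)_{j<m}\bigr),$$
$$s_k=\Bigl(ht_k^2+\sum_{j<m}(\beta_ka_js_k^j)^2\Bigr)^{1/2}.$$
Then $x_0=(1,0)$ and
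$$x_{k+1}=\alpha_kx_0+(1-\alpha_k)(x_k-v_k),\quad k<N.\tag{3.9}$$
We add an index $*$ with $x_*=v_*=0$ and $s_*=t_*=0$.

**Step 2. Two strict inequalities.** For distinct $k,l\in\{0,\dots,N,*\}$, Lemma 3.4(3) and the reverse triangle inequality give
$$2\langle v_k-v_l,x_k-x_l\rangle\geqslant h(t_k-t_l)^2+(s_k-s_l)^2>(s_k-s_l)^2.\tag{3.10}$$
By Lemma 3.4(1) and (2), $a_{j-1}^2\|d_k^{j-1}\|^2\leqslant\eta a_j^2(s_k^j)^2$ for $1\leqslant j<m$. If $d_k^{m-1}\neq0$, then $k>N/2$, so $\beta_k\leqslant2$. Hence
$$\beta_k^2a_{m-1}^2\|d_k^{m-1}\|^2\leqslant\frac{64a_{m-1}^2}N=\frac{\eta^2}{16N}<(\eta-h)ht_k^2.$$
Adding these estimates, we obtain
$$\|v_k\|^2<\eta s_k^2,\quad0\leqslant k\leqslant N.\tag{3.11}$$

**Step 3. The operators.** Identify $H$ with $\ell_2$. Let $r=2\eta$, and define $S:H\to E_q$ by $Sx=(0,x)$. Put
$$\rho_k=\frac{s_k}{\sqrt{2r}},\qquad f_k=\frac{v_k}r,\qquad g_k=(\rho_k,f_k)\in E_q^*=\mathbb R\oplus_q\ell_2,\qquad u_k=J^{-1}g_k.$$
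By (3.11), $\|f_k\|<\rho_k$ for $k\neq*$. Therefore
$$u_k=\|g_k\|^{2-q}\bigl(\rho_k^{q-1},\ \|f_k\|^{q-2}f_k\bigr)\longrightarrow(\rho_k,0)\quad\text{as }q\to\infty,$$
and $\langle u_k-u_l,g_k-g_l\rangle\to(\rho_k-\rho_l)^2$. On the other hand, (3.10) says that
$$\langle Sx_k-Sx_l,g_k-g_l\rangle>(\rho_k-\rho_l)^2\quad(k\neq l),$$
and the left side does not depend on $q$.

There are finitely many pairs. So for every large $q$, Lemma 2.1 gives a firmly nonexpansive-like $T$ on $E_q$ with $Sx_k-TSx_k=u_k$ and $T0=0$. Extend $T$ to $E_0$ by letting it act as zero on the other summands.

With $A=0$ we have $0\in\Gamma$ and $Wx_k=x_k-v_k$. Thus (3.9) is the iteration (1.2). Since $\sum\epsilon_j<\infty$ and $2^m\leqslant\log_2N$, Lemma 3.4(4) yields
$$r\|Sx_N-TSx_N\|\geqslant\|v_N\|\geqslant a_0\|d_N^0\|\geqslant c\,\eta^{(m+1)/2}\geqslant c\sqrt\eta\,(\log_2N)^{-\kappa},$$
where $c>0$ is an absolute constant. $\square$

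The system in Theorem 3.5 depends on $N$. The exponent cannot be improved for a fixed system either.

**Corollary 3.6.** *For $\eta$ and $\{\alpha_n\}$ as in Theorem 3.5, there are an $\eta$-system over $E_0$ and a point $x_0$ such that*
$$\limsup_{N\to\infty}\,(\log N)^{\kappa'}\|x_N-Wx_N\|=\infty\quad\text{for every }\kappa'>\kappa.$$

*Proof.* For $i\geqslant5$, carry out the construction above with $N_i=2^{2^i}$. Multiply its data by $1/i$, and use a different summand $E_{q_i}$ for each $i$. The resulting mappings $T_i$ fix $0$, so $\|y-T_iy\|\leqslant\|y\|$. Their direct sum, with zero on the unused summands, is therefore defined on $E_0$, and it is firmly nonexpansive-like.

Take also the direct sums of the Hilbert spaces, the isometries and the initial points. The iteration acts on each summand separately, so its residual at time $N_i$ is at least $c_\eta i^{-1}(\log N_i)^{-\kappa}$. $\square$

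## 4. An extension of the main results

We now prescribe the space $E$ and consider Picard iterates. Define
$$\mathcal R_N(E,\eta)=\sup\|W^Nx_0-W^{N+1}x_0\|,$$
where the supremum is over all $\eta$-systems over $E$ and all $x_0$ with $d(x_0,\Gamma)\leqslant1$. We show that one sufficiently curved point of the unit sphere already forces logarithmic decay. The hypothesis is the following.

**(C$_\eta$)** There are a two-dimensional subspace $X\subset E$ and unit vectors $u,v\in X$ such that $\psi=\frac12\|\cdot\|^2|_X$ is $C^2$ near $u$ and $\eta\,\psi''(u)(v,v)>1$.

Under (C$_\eta$), the forward step amplifies small alternating signals.

**Lemma 4.1.** *Assume* (C$_\eta$). *There are a linear operator $S_0:\mathbb R^2\to E$ and constants $r,\gamma,\delta,C_1>0$, with $r\|S_0\|^2=2\eta$, such that $\Phi=I-rS_0^*JS_0$ has the following property. If $\xi,\xi'$ lie in the cone $\mathcal C=\{(\xi_1,\xi_2):|\xi_2|\leqslant2\gamma\xi_1\}$ and $\xi-\xi'=(a,c)$, then for all $(a_+,c_+)\in\mathbb R^2$,*
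$$\langle\Phi\xi-\Phi\xi'-(a_+,c_+),\,(a_+,c_+)\rangle\geqslant4\delta c_+^2-C_1\bigl(a^2+a_+^2+(c+c_+)^2\bigr).\tag{4.1}$$

*Proof.* Let $S_0(\xi_1,\xi_2)=\sigma\xi_1u+\xi_2v$ and $r=2\eta/\|S_0\|^2$. Since $1\leqslant\|S_0\|^2\leqslant1+\sigma^2$, a small $\sigma>0$ gives $r\psi''(u)(v,v)=2+6\delta$ with $\delta>0$.

We have $\Phi=I-r\nabla(\psi\circ S_0)$. Its Jacobian is homogeneous of degree zero and continuous near $(1,0)$, where its $(2,2)$ entry equals $-1-6\delta$. Choose $\gamma$ so that, on $\mathcal C\setminus\{0\}$, the Jacobian is continuous and bounded and this entry is at most $-1-5\delta$.

Integrating along a segment gives $\Phi\xi-\Phi\xi'=M(a,c)$ for a matrix $M$ with the same bounds. Write $(a,c)=(0,-c_+)+(a,c+c_+)$. The left side of (4.1) is then at least
$$5\delta c_+^2-C\bigl(|a|+|a_+|+|c+c_+|\bigr)\bigl(|a_+|+|c_+|\bigr).$$
Young's inequality completes the proof. $\square$

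Only signals that stay in the cone can be amplified. We therefore stretch each pulse in time, amplify it during the preceding pulse, and compress it again. This idea is borrowed from chirped pulse amplification in optics [14]. The stretching is done by the signs of Lemma 2.2.

Below, an *exponential sum* is a finite sum $\sum\xi_\mu e^{-\mu t}$ on $[0,\infty)$ with $\operatorname{Re}\mu>0$, and its norm is the $L^2(0,\infty)$ norm.

**Lemma 4.2.** *There is an absolute constant $C_0$ with the following property. Let $0<\vartheta\leqslant\frac14$, and let $N$ be sufficiently large in terms of $\vartheta$. Then there exist*

- *a finite-dimensional space $\mathcal M$ of real-valued exponential sums, invariant under differentiation;*
- *a real-linear map $B$ from $\mathcal M$ to exponential sums with values in a Hilbert space, commuting with differentiation;*
- *functions $w_0,\dots,w_N\in\mathcal M$ with $w_k=w_{k+1}+w_{k+1}'$;*

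*such that, with $p(w)=\|(Bw)(0)\|$:*

(1) *$\|w'\|\leqslant C_0\vartheta\|w\|$ and $\|Bw\|\leqslant C_0\|w\|$ for $w\in\mathcal M$;*

(2) *$e^{-\vartheta}p(w)\leqslant p(w+w')\leqslant e^\vartheta p(w)$ for $w\in\mathcal M$;*

(3) *$|w_k(0)|\leqslant C_0\vartheta\max\{p(w_k),N^{-1/2}\}$ for $0\leqslant k\leqslant N$;*

(4) *$\|w_0\|+p(w_0)\leqslant C_0$ and $p(w_N)\geqslant C_0^{-1}\vartheta\,(\log_2N)^{-\log_2(1/\vartheta)}$.*

*Proof.* In this proof, $C$ and the constants in $\asymp$ are absolute. Let $K\geqslant4$ be an absolute integer, to be fixed in Step 1. Put
$$n_0=\lceil4/\vartheta\rceil,\qquad n_{j+1}=K^2n_j^2,\qquad\nu_j=n_j^{-2}.$$
Assume $N>n_0^2$, and let $m\geqslant1$ be the least integer with $n_m^2\geqslant N$. Since $n_j\geqslant2^{2^j}$, we have $2^m\leqslant\log_2N$. For $0\leqslant j\leqslant m$ and $|l|<n_j$, let $\mu_{jl}=\nu_j(1+il)$. Then
$$|\mu_{jl}|\leqslant1/n_j,\qquad|1-\mu_{jl}|\leqslant e^{-\nu_j/2}.\tag{4.2}$$
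Let $\mathcal M$ consist of all real-valued sums $w=\sum\hat w_{jl}e^{-\mu_{jl}t}$.

**Step 1. A norm equivalence.** Let $f_j=\sum_l\xi_{jl}e^{-\mu_{jl}t}$ have coefficients in a complex Hilbert space, and put $D_j^2=n_j^2\sum_l\|\xi_{jl}\|^2$. Parseval's identity on intervals of length $2\pi/\nu_j$ and the Cauchy–Schwarz inequality give
$$\|f_j\|_{L^2}\asymp D_j,\qquad\|f_j\|_{L^1}\leqslant Cn_jD_j,\qquad\|f_j\|_{L^\infty}\leqslant Cn_j^{-1/2}D_j.$$
For $j'<j$ it follows that
$$|\langle f_{j'},f_j\rangle|\leqslant Cn_{j'}n_j^{-1/2}D_{j'}D_j\leqslant CK^{j'-j}D_{j'}D_j.$$
Hence we can fix $K$ so large that
$$\Bigl\|\sum_{j,l}\xi_{jl}e^{-\mu_{jl}t}\Bigr\|^2\asymp\sum_{j,l}n_j^2\|\xi_{jl}\|^2.\tag{4.3}$$

**Step 2. The map $B$.** Let $Y=\ell_2(\{1,\dots,m\}\times\mathbb Z)$ over $\mathbb C$. For $j\geqslant1$ and $0\leqslant l<n_j$, let $b_{jl}\in Y$ be supported on $\{j\}\times\mathbb Z$, with entries
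$$b_{jl}(j,s)=\varsigma_l\,\nu_{j-1}^{1/2}\,e^{-\nu_{j-1}|s|/4}\,(1-\mu_{jl})^s.$$
Let all other $b_{jl}$ be zero, and define $Bw=\sum\hat w_{jl}b_{jl}e^{-\mu_{jl}t}$. Since $|\mu_{jl}|\leqslant\nu_{j-1}/16$, we have
$$|\log(1-\mu_{jl})|\leqslant\nu_{j-1}/8.\tag{4.4}$$
Thus $\|b_{jl}\|\leqslant C$, and (1) follows from (4.2) and (4.3).

Let $p_j(w)$ be the norm of the part of $(Bw)(0)$ supported on $\{j\}\times\mathbb Z$. Replacing $w$ by $w+w'$ multiplies $\hat w_{jl}$ by $1-\mu_{jl}$, which shifts the exponent $s$ by one. Hence
$$e^{-\nu_{j-1}/4}p_j(w)\leqslant p_j(w+w')\leqslant e^{\nu_{j-1}/4}p_j(w).\tag{4.5}$$
As $p^2=\sum p_j^2$, this proves (2).

**Step 3. The functions $w_k$.** Define
$$w_k=2\operatorname{Re}\sum_{j=0}^m\vartheta^{m+1-j}n_j^{-3/2}\sum_{l=0}^{n_j-1}\varsigma_l(1-\mu_{jl})^{N-k}e^{-\mu_{jl}t}.$$
Then $w_k=w_{k+1}+w_{k+1}'$. By (4.2) and (4.3), $\|w_0\|\leqslant C$. By (1), $p(w_0)^2=-2\operatorname{Re}\langle Bw_0',Bw_0\rangle\leqslant C$.

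For $|s|\leqslant1/\nu_{j-1}$, (4.4) gives $\operatorname{Re}(1-\mu_{jl})^s\geqslant\frac12$. The signs cancel in $(Bw_N)(0)$, so these values of $s$ alone yield
$$p_j(w_N)\geqslant\frac{\vartheta^{m+1-j}}{2\sqrt{n_j}}=\frac{\vartheta^{m+1-j}}{2Kn_{j-1}}.\tag{4.6}$$
Taking $j=1$ and using $2^m\leqslant\log_2N$ completes the proof of (4).

**Step 4. Proof of (3).** Let $n=N-k$ and $g(\mu)=(1-\mu)e^\mu$. The points $\mu_{jl}$ with $l\geqslant0$ lie on a segment of length at most $\sqrt{\nu_j}$, on which $|g|\leqslant e^{\nu_j/2}$ and $|g'|\leqslant2\sqrt{\nu_j}$. Write
$$(1-\mu_{jl})^n=e^{-n\nu_j}e^{-iln\nu_j}g(\mu_{jl})^n.$$
Summation by parts and Lemma 2.2 give
$$\Bigl|\sum_{l=0}^{n_j-1}\varsigma_l(1-\mu_{jl})^n\Bigr|\leqslant5\sqrt{n_j}\,(1+2n\nu_j)e^{-n\nu_j/2}.$$
Therefore
$$|w_k(0)|\leqslant C\sum_{j=0}^m\tau_j,\qquad\tau_j=\vartheta^{m+1-j}n_j^{-1}e^{-n\nu_j/4}.$$

If $n\nu_j\leqslant1$ and $j<m$, then $\tau_{j+1}/\tau_j\leqslant e^{1/4}/(\vartheta n_0)\leqslant\frac12$. If $n\nu_j>1$ and $j\geqslant1$, then with $x=n_j/n_{j-1}$ we have $\tau_{j-1}/\tau_j\leqslant\vartheta xe^{-(x^2-1)/4}\leqslant\frac12$. Hence $\sum\tau_j\leqslant4\max\tau_j$.

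Finally, $\tau_m\leqslant\vartheta N^{-1/2}$, while (4.5) and (4.6) give $\tau_{j-1}\leqslant2K\vartheta\,p_j(w_k)$ for $1\leqslant j\leqslant m$. This proves (3). $\square$

Part (1) of the next theorem is the classical argument for nonexpansive mappings. We include it to locate the threshold.

**Theorem 4.3.** *Let $E$ be smooth, strictly convex and reflexive, and let $0<\eta<1$.*

(1) *If $\eta\Lambda(E)\leqslant1$, then $\mathcal R_N(E,\eta)^2\leqslant\dfrac{2}{(1-\eta)(N+1)}$.*

(2) *If* (C$_\eta$) *holds, then there is $b=b(E,\eta)<\infty$ such that, for all large $N$,*
$$(\log N)^{-b}\leqslant\mathcal R_N(E,\eta)\leqslant C_\eta(\log N)^{-\kappa}.$$
*The lower bound is attained with $T=0$, $\operatorname{rank}S\leqslant2$ and $\dim H<\infty$, where $H$ depends on $N$.*

*Proof.* (1) By (3.4) and Lemma 2.3, $\|Gx-Gy\|^2\leqslant2\eta\Lambda(E)\langle x-y,Gx-Gy\rangle$. So $I-G$ and $W$ are nonexpansive, and $\|x_n-x_{n+1}\|$ is nonincreasing. By (3.2) and (3.3), $\sum\|x_n-x_{n+1}\|^2\leqslant2/(1-\eta)$. The claim follows.

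(2) The upper bound is Theorem 3.3. For the lower bound, take the objects of Lemmas 4.1 and 4.2. We shall choose a small $\varepsilon>0$ and then a small $\vartheta$, both independent of $N$. Put
$$t_k=(1+1/N)^{-k},\qquad q(w,t)=\bigl(p(w)^2+t^2/N\bigr)^{1/2},$$
$$a_k=\varepsilon q(w_k,t_k),\qquad c_k=(-1)^k\bigl(\gamma a_k+w_k(0)\bigr),\quad0\leqslant k\leqslant N.$$
For large $N$, Lemma 4.2 and $t_k\geqslant1/e$ give
$$|w_k(0)|\leqslant eC_0\vartheta\varepsilon^{-1}a_k,\qquad e^{-\vartheta}\leqslant a_k/a_{k+1}\leqslant e^\vartheta.$$
Thus, for a given $\varepsilon$, every sufficiently small $\vartheta$ ensures that
$$|w_k(0)|\leqslant\tfrac12\gamma a_k,\qquad C_1(c_k+c_{k+1})^2\leqslant2\delta c_{k+1}^2.\tag{4.7}$$
In particular, $(a_k,c_k)\in\mathcal C$. Add an index $*$, with $*+1=*$, for which all these quantities are zero.

Fix $j,k\in\{0,\dots,N-1,*\}$ and write
$$(a,c)=(a_j-a_k,\ c_j-c_k),$$
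$$(a_+,c_+,w,t)=(a_{j+1}-a_{k+1},\ c_{j+1}-c_{k+1},\ w_{j+1}-w_{k+1},\ t_{j+1}-t_{k+1}).$$
Since $q$ is a seminorm,
$$|a_+|\leqslant\varepsilon q(w,t),\qquad|a|\leqslant\varepsilon q(w+w',t+t/N)\leqslant2\varepsilon q(w,t).$$
Let $Z$ be the left side of (4.1) for $\xi=(a_j,c_j)$ and $\xi'=(a_k,c_k)$. We claim that
$$Z\geqslant2\delta w(0)^2-C_2\bigl(w'(0)^2+\varepsilon^2q(w,t)^2\bigr),\tag{4.8}$$
where $C_2>0$ depends only on $\gamma$, $\delta$ and $C_1$.

*Case 1.* The indices have the same parity, or one of them is $*$. Then
$$|c_+|=|\gamma a_++w(0)|,\qquad|c+c_+|=|\gamma(a-a_+)+w'(0)|.$$
In particular, $c_+^2\geqslant\frac12w(0)^2-\gamma^2a_+^2$, and (4.8) follows from (4.1).

*Case 2.* The indices have opposite parity. By (4.7),
$$|c_+|=|c_{j+1}|+|c_{k+1}|\geqslant|w(0)|,\qquad C_1(c+c_+)^2\leqslant2\delta c_+^2.$$
Again (4.8) follows from (4.1).

Now choose $\varepsilon$ with $2C_2C_0^2\varepsilon^2\leqslant\delta$, and then $\vartheta\leqslant\varepsilon$ so that (4.7) holds. By Lemma 4.2(1), the quadratic form
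$$\|(w,t)\|_\circ^2=4\delta\|w\|^2-2C_2\|w'\|^2-2C_2\varepsilon^2\|Bw\|^2+C_2\varepsilon^2t^2$$
is positive definite on $\mathcal M\oplus\mathbb R$. Every exponential sum satisfies $2\operatorname{Re}\langle f',f\rangle=-\|f(0)\|^2$. Hence the associated inner product satisfies
$$\langle(w',t/N),(w,t)\rangle_\circ=-2\delta w(0)^2+C_2\bigl(w'(0)^2+\varepsilon^2q(w,t)^2\bigr).\tag{4.9}$$

Let $H$ be the orthogonal sum of $\mathbb R^2$ and $(\mathcal M\oplus\mathbb R,\|\cdot\|_\circ)$. Let $S$ equal $S_0$ on the first summand and zero on the second. Put $T=0$, $\Psi=I-rS^*JS$ and $x_k=(a_k,c_k,w_k,t_k)$. Adding (4.8) and (4.9) gives
$$\langle(\Psi x_j-x_{j+1})-(\Psi x_k-x_{k+1}),\ x_{j+1}-x_{k+1}\rangle\geqslant0.$$
So the pairs $(x_{k+1},\Psi x_k-x_{k+1})$, which include $(0,0)$, lie in the graph of a maximal monotone operator $A$. With $\lambda=1$ we obtain $0\in\Gamma$ and $Wx_k=x_{k+1}$ for $k<N$.

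By Lemma 4.2(4) and (4.7), $\|x_0\|$ is bounded independently of $N$, and
$$\|x_{N-1}-x_N\|\geqslant|c_N|\geqslant\frac{\gamma\varepsilon\vartheta}{2C_0}(\log_2N)^{-\log_2(1/\vartheta)}.$$
Since $\Psi$ is homogeneous, the data can be rescaled so that $\|x_0\|\leqslant1$. Replacing $N$ by $N+1$ proves the lower bound for any $b>\log_2(1/\vartheta)$. $\square$

## 5. Applications

In Lebesgue spaces, the two parts of Theorem 4.3 cover every admissible step size.

**Theorem 5.1.** *Let $E=L_p(\mu)$ have dimension at least two, where $1<p<\infty$, and let $r\|S\|^2=2\eta\in(0,2)$. If*
$$p\geqslant2\quad\text{and}\quad r\|S\|^2\leqslant\frac2{p-1},$$
*then $\mathcal R_N(E,\eta)=O(N^{-1/2})$. In every other case there is $b<\infty$ such that, for all large $N$,*
$$(\log N)^{-b}\leqslant\mathcal R_N(E,\eta)\leqslant C_\eta(\log N)^{-\kappa}.$$

*Proof.* The first assertion follows from $\Lambda(E)\leqslant p-1$ and Theorem 4.3(1). For the second, $E$ contains $\ell_p^2$ isometrically, and the norm of $\ell_p^2$ is $C^2$ off the coordinate axes.

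If $p>2$, take $u=2^{-1/p}(1,1)$ and $v=2^{-1/p}(1,-1)$. Then $\psi''(u)(v,v)=p-1$, so (C$_\eta$) holds when $\eta(p-1)>1$.

If $p<2$, take $v=(0,1)$ and let $u$ be the normalization of $(1,t)$, with $t>0$. Then $\psi''(u)(v,v)\geqslant(p-1)t^{p-2}\to\infty$ as $t\to0$, so (C$_\eta$) holds for every $\eta$.

In both cases, apply Theorem 4.3(2). $\square$

Among sufficiently smooth spaces, only Hilbert spaces have a polynomial rate on the whole step size range of [13].

**Theorem 5.2.** *Let $E$ be smooth, strictly convex and reflexive. Suppose that its norm is $C^2$ away from the origin on every two-dimensional subspace. Then $\mathcal R_N(E,\eta)=O(N^{-a})$ for some $a>0$ if and only if $\eta\Lambda(E)\leqslant1$. This holds for every $\eta\in(0,1)$ if and only if $E$ is a Hilbert space.*

*Proof.* If (C$_\eta$) fails, Taylor's formula gives (2.1) with $\Lambda=1/\eta$ for linearly independent $y$ and $h$. For dependent $y$ and $h$, (2.1) holds with $\Lambda=1$. Thus $\eta\Lambda(E)>1$ implies (C$_\eta$), and the first equivalence follows from Theorem 4.3.

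The condition holds for all $\eta<1$ exactly when $\Lambda(E)=1$. In that case, adding (2.1) for $h$ and $-h$ gives
$$\|y+h\|^2+\|y-h\|^2\leqslant2\|y\|^2+2\|h\|^2.$$
Applying this to the pair $y+h$, $y-h$ gives the reverse inequality. So the parallelogram law holds, and $E$ is a Hilbert space. The converse is clear. $\square$

**Remark 5.3.** The exponent $\kappa$ is optimal for $E_0$, and hence for the class of all $E$. For an individual $L_p$ in the logarithmic case, we have not determined the optimal power of $\log N$.

## 6. Numerical examples

**Example 6.1.** Table 1 evaluates the order given by Theorems 3.3 and 3.5. Each entry holds both for $\alpha_n=0$ and for $\alpha_n=1/(n+2)$.

Table 1: Exact worst-case order of $\|x_N-Wx_N\|$ over all $E$.

| $r\Vert S\Vert^2$ | $1/8$ | $1/2$ | $1$ | $\sqrt2$ |
|---|---|---|---|---|
| Order | $(\log N)^{-2}$ | $(\log N)^{-1}$ | $(\log N)^{-1/2}$ | $(\log N)^{-1/4}$ |

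**Example 6.2.** Let $E=\ell_3^3$ and $\|S\|=\frac32$, as in [13, Example 6.2], so that the admissible steps are $0<r<\frac89$. Consider the worst case over all systems with this space and this value of $\|S\|$. By Theorem 5.1, the Picard residual is $O(N^{-1/2})$ for $r\leqslant\frac49$. For $\frac49<r<\frac89$, it decays only logarithmically.
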